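# Learning Equations using Quantized Weights: The Exact Tradeoff between Resolution and Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how fast a smooth convex objective can be minimized when its gradients are evaluated only at quantized weights. With $\log_2Q$ bits per weight and $T$ steps, the optimal normalized error in high dimension is $T^{-2}+Q^{-1}T^{-1/2}+Q^{-2}$, up to absolute constants. The lower bound holds for every number format and every randomized method, even with exact gradients and unlimited full-precision memory. The middle term is the one that the white noise hypothesis predicts, but averaging many roundings at each step cannot reduce it. It follows that learning without degradation needs a resolution that grows as $t^{3/2}$, and that Nesterov acceleration needs one and a half times as many bits as the solution itself. Among methods with only enough memory to store the solution, gradient descent is optimal.

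## 1 Introduction

Low-precision training evaluates the gradient at a rounded copy of the weights, often while a master copy is kept in high precision (Courbariaux et al., 2015; Micikevicius et al., 2018). The usual model for the rounding error is the white noise hypothesis (Jimenez et al., 2007). Seok and Kim (2021) assume this hypothesis, let the resolution increase logarithmically with time, and argue that their learning equation reaches the optimum without degradation. Two questions lie behind that proposal. Does the rounding error really cost what white noise costs? How fast must the resolution increase so that it costs nothing?

Most analyses treat one algorithm at a time, typically SGD with stochastic rounding (Li et al., 2017; Li and De Sa, 2019; Wang and Mahoney, 2026). Lower bounds for all algorithms are known when the gradients are quantized (Mayekar and Tyagi, 2020) and when memory is limited. The memory bounds that followed the question of Woodworth and Srebro (2019) concern nonsmooth or feasibility problems at high accuracy (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026; Yu and Blanchard, 2026). In streaming mean estimation, having few bits per coordinate costs a logarithmic factor (Wu et al., 2026).

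The closest work is that of Devolder et al. (2013, 2014). They observed that a gradient at a shifted point is an inexact oracle in their sense, and they constructed methods that trade acceleration against the accumulation of errors. Their lower bound rests on the fact that nonsmooth objectives also have such oracles. It does not apply to exact gradients of a smooth objective at known rounded points. It therefore leaves open whether error feedback, averaging or a better format could remove the accumulation.

In this paper, we prove that none of them can, and we answer both questions for smooth convex objectives. The matching upper bound is due to Devolder et al.; our contribution is the lower bound. To our knowledge, it is the first to show that quantizing the weights slows every method by a polynomial factor, even at a precision that suffices to represent the solution.

## 2 Fundamental Definitions and Formulation

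**Definition 1.** A *format with resolution* $Q\ge1$ is a nonempty set $\mathcal C\subset\mathbf R^n$ with at most $Q^n$ elements.

This covers fixed point, floating point, block scaling and vector quantization with $\log_2Q$ bits per weight. Adaptive scales, zero-points and seeds for dithering or rotation are allowed, provided that their bits are counted.

**Assumption 1.** The objective $f:\mathbf R^n\to\mathbf R$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $w^*$ with $\|w^*\|\le R$.

**Definition 2.** A *method* with $T\ge1$ steps and batch size $P\ge1$ chooses $P$ points of $\mathcal C$ at each step and receives the exact values of $f$ and $\nabla f$ there. Its choices may depend on all earlier answers and on a random seed. It finally outputs any $\hat w\in\mathbf R^n$. Its *error* is $\mathbb Ef(\hat w)-f(w^*)$.

We write $\mathcal E(T,Q)$ for the infimum, over all formats with resolution $Q$ and all methods, of the worst error under Assumption 1.

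The optimal format will be the uniform one. For $Q\ge8$, put $\delta=5R/Q$ and let $x^Q$ be the point of $(2\delta/\sqrt n)\mathbf Z^n$ nearest to $x$. Then $\|x^Q-x\|\le\delta$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. Comparing volumes, the points $x^Q$ with $\|x\|\le R$ number at most $(\sqrt{2\pi e}\,(Q/10+1))^n\le Q^n$.

Let $\Pi$ be the projection onto the ball of radius $R$. Given a momentum horizon $H$, put $\theta_t=2/(\min\{t,H\}+1)$. Starting from $v_0=x_0$, consider the quantized learning equation

$$
\begin{aligned}
w_t&=\big((1-\theta_t)x_{t-1}+\theta_tv_{t-1}\big)^Q,\\
v_t&=\Pi\big(v_{t-1}-\nabla f(w_t)/(2L\theta_t)\big),\\
x_t&=(1-\theta_t)x_{t-1}+\theta_tv_t .
\end{aligned}\tag{1}
$$

Its output is the average of $x_H,\dots,x_T$. This is the method of Nesterov (1983) with its momentum capped, in the manner of Devolder et al. (2013).

Throughout, $c$, $C$ and $C_0$ denote positive absolute constants.

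## 3 Complexity Analysis

### 3.1 Analysis of an Arbitrary Quantization

**Theorem 1.** *If $n\ge C_0T^5\log_2(2P)$, then for every $Q\ge1$*

$$
c\,LR^2\Big(\frac1{T^2}+\frac1{Q\sqrt T}+\frac1{Q^2}\Big)\le\mathcal E(T,Q)\le C\,LR^2\Big(\frac1{T^2}+\frac1{Q\sqrt T}+\frac1{Q^2}\Big).\tag{2}
$$

*The upper bound holds in every dimension with $P=1$. For $Q\ge8$ it is attained by* (1).

Suppose that the rounding error acted on the gradient as white noise of size $\sigma=L\delta$. The rate would then be $LR^2/T^2+\sigma R/\sqrt{PT}$ (Lan, 2012). Theorem 1 shows that this prediction is right for $P=1$, down to the floor $LR^2/Q^2$. It is wrong for large $P$, because (2) does not improve with $P$.

The first and last terms of the lower bound are classical or elementary. The idea behind the middle term is as follows.

The usual hard objective is a smoothing of $\ell\max_{i\le N}\langle u_i,y\rangle$, with hidden orthonormal vectors $u_i$ (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). Its minimum on the unit ball is about $-\ell/\sqrt N$. Smoothing mixes all pieces within about $\ell^2$ of the maximum. To reveal only one $u_i$ per step, consecutive pieces must therefore be offset by $\ell^2$. These offsets add up to $N\ell^2$, which forces $\ell\lesssim N^{-3/2}$.

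We place the pieces along a narrow valley that no quantized vector touches. The displacement of a query from the valley is essentially its rounding error, and this displacement nearly determines the position of the query along the valley. The objective can thus read from the rounding error which piece is due, and raise that piece by about $Q^{-2}$. The curvature across the valley keeps the objective convex. No offsets accumulate, so $\ell$ can be of order $1/Q$.

The same construction treats strongly convex objectives.

**Theorem 2.** *Suppose in addition that $f$ is $\mu$-strongly convex, with $\kappa=L/\mu\ge4$. Let $200LR^2/Q^2\le\varepsilon\le\mu R^2$. Then restarting* (1) *attains error $\varepsilon$ within*

$$
C\Big(\sqrt\kappa\,\log\frac{LR^2}{\varepsilon}+\kappa\,\frac{LR^2}{Q^2\varepsilon}\Big)
$$

*steps. If $n\ge C_0\kappa Q^{5/2}\log_2(2P)$, every format and method needs at least $c\kappa LR^2/(Q^2\varepsilon)$ steps to guarantee error $\varepsilon$.*

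In particular, reaching an error of order $LR^2/Q^2$ takes $\Omega(\kappa)$ steps, although about $\sqrt\kappa$ steps suffice in exact arithmetic. All proofs are in the Appendix.

### 3.2 Scheduler Function

Let step $t$ use a prescribed format with resolution $Q_t$, where $Q_t$ is nondecreasing.

**Corollary 1.** *Let $n\ge C_0T^5$ and $P=1$. Every method has worst-case error at least $\mathcal E(T,2Q_T)$ after $T$ steps. For $Q_t=t^\beta$ with $\beta>0$, the optimal error is of order*

$$
LR^2\,T^{-\min\{2\beta,\;\beta+1/2,\;2\}},
$$

*with constants depending only on $\beta$. One method attains it without knowing $T$.*

Thus $Q_t\asymp t^{3/2}$ is the slowest schedule without degradation. A logarithmic schedule leaves an error of order at least $LR^2/\log^2T$. These lower bounds also hold for every wider class of objectives, including nonconvex ones.

## 4 Comparison of Resolutions

Our results are worst-case statements, and we report no experiments. Table 1 evaluates Theorem 1 for the target error $\epsilon LR^2$.

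| Bits per weight, up to an additive constant | Classical lower bound | Optimal number of steps |
|---|---|---|
| $\gamma\log_2(1/\epsilon)$, $\gamma<\frac12$ | unattainable | unattainable |
| $\frac12\log_2(1/\epsilon)$ | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ |
| $\gamma\log_2(1/\epsilon)$, $\frac12<\gamma<\frac34$ | $\epsilon^{-1/2}$ | $\epsilon^{-2(1-\gamma)}$ |
| $\frac34\log_2(1/\epsilon)$ or more | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ |

*Table 1: Orders of the number of steps as $\epsilon\to0$. In the second row the additive constant must be large enough.*

Rounding $w^*$ shows that the precision of the second row suffices to store a solution. Full acceleration needs one and a half times as many bits.

The second row also settles an endpoint of the tradeoff between memory and queries. Say that a method has *memory resolution* $Q$ if it keeps one of at most $Q^n$ states between steps, and its single query is a function of the state and of $t$. The update of the state may be randomized.

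**Corollary 2.** *Let $0<\epsilon<1$, $K\ge1$ and $n\ge C_0\epsilon^{-5}$. A method with memory resolution $K/\sqrt\epsilon$ needs at least $c/(K^2\epsilon)$ steps to guarantee error $\epsilon LR^2$. For $K=20$, gradient descent with stochastic rounding attains this error in $\lceil1/\epsilon\rceil$ steps.*

## 5 Conclusion

We have determined the oracle complexity of high-dimensional smooth convex learning with quantized weights, up to absolute constants. Rounding to the nearest point of a uniform grid is optimal among all formats, and the accumulation of errors under acceleration is unavoidable.

The result has three limits. We have not optimized the constants or the required dimension. The hard objective depends on the format, so an ideal continuous dither, whose bits are not counted, lies outside the theorem. Finally, (1) keeps $x_t$ and $v_t$ in full precision, so the tradeoff for total memory is settled here only at the endpoint in Corollary 2.

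## Appendix A. Supplementary Information

Rescaling the objective and the format shows that we may fix $L$ and $R$ in the lower bounds. They rest on the following proposition, proved in A.3 and A.4.

**Proposition 1.** *Let $L=512$, $R=11$ and $N=T+1$.*

*(i) Let $\ell=2^{-21}/(100Q)$, $\ \ell/\sqrt N\le\alpha\le1/N$ and $n\ge C_0TQ^{5/2}\log_2(2P)$. For every format with resolution $Q$ and every method, some $\alpha/16$-strongly convex objective satisfying Assumption 1 gives error at least $\ell^2/(8\alpha N)$.*

*(ii) Let $n\ge C_0T^5\log_2(2P)$. For every method, even with unrestricted queries, some objective satisfying Assumption 1 gives error at least $1/(128N^2)$.*

Part (ii) is classical (see Diakonikolas and Guzmán, 2020). We include it for completeness.

### A.1 Proof of Theorem 1

**Upper bound.** Suppose that $\|x_0\|\le R$ and $\|x_0-w^*\|\le r_0$. Put $H=\min\{\lceil T/2\rceil,\lceil r_0/(\delta\sqrt T)\rceil\}$. We show that the output of (1) satisfies

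$$
f(\hat w)-f(w^*)\le\frac{8Lr_0^2}{T^2}+\frac{6L\delta r_0}{\sqrt T}+2L\delta^2.\tag{3}
$$

Let $l_t\le f$ be the tangent plane at $w_t$. Since $\|x_t-w_t\|\le\theta_t\|v_t-v_{t-1}\|+\delta$,

$$
f(x_t)\le(1-\theta_t)l_t(x_{t-1})+\theta_t\big[l_t(v_t)+L\theta_t\|v_t-v_{t-1}\|^2\big]+L\delta^2.
$$

The point $v_t$ minimizes the strongly convex function in brackets over the ball. Compare it with $w^*$. With $e_t=f(x_t)-f(w^*)$ and $d_t=\|v_t-w^*\|^2$, we get

$$
e_t\le(1-\theta_t)e_{t-1}+L\theta_t^2(d_{t-1}-d_t)+L\delta^2.\tag{4}
$$

We have $\theta_1=1$, and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$ for $2\le t\le H$. Put $\theta=\theta_H$. Dividing (4) by $\theta_t^2$ and summing over $t\le H$ gives

$$
e_H+L\theta^2d_H\le L\theta^2r_0^2+HL\delta^2 .
$$

Adding (4) for $H<t\le T$ gives $\theta\sum_{t=H}^Te_t\le L\theta^2r_0^2+TL\delta^2$. The sum has at least $T/2$ terms. By convexity the error is at most $4Lr_0^2/(HT)+2HL\delta^2$, which implies (3).

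Take $x_0=0$ and $r_0=R$. If $Q<8$, output $0$, whose error is at most $LR^2/2$.

**The term $Q^{-2}$.** Put $\rho=R/(4Q)$. By comparison of volumes, some $a$ with $\|a\|\le R/2$ has distance greater than $\rho$ from $\mathcal C$. The function $\chi(x)=x_1(1-\|x\|^2)_+^2$ has a Lipschitz gradient, with an absolute constant. For a small absolute $c_1>0$, both functions

$$
f_\pm(w)=\tfrac L4\|w-a\|^2\pm c_1L\rho^2\chi\big((w-a)/\rho\big)
$$

are therefore convex and $L$-smooth.

Since $f_\pm(a)=0$ and $\|\nabla f_\pm(a)\|=c_1L\rho$, their minima are at most $-c_1^2L\rho^2/2$. These minima are attained within $\rho$ of $a$, so Assumption 1 holds. The two functions give the same answers on $\mathcal C$, and $f_++f_-\ge0$. Hence one of them gives error at least $c_1^2L\rho^2/2$.

**The other terms.** Proposition 1(ii) gives the term $T^{-2}$. The middle term of (2) is dominated by one of the others unless $\sqrt T\le Q\le T^{3/2}$. In that range, Proposition 1(i) applies with $\alpha=\ell/\sqrt N$ and gives error at least $\ell/(8\sqrt N)$. ∎

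### A.2 Proofs of Theorem 2 and the Corollaries

*Proof of Theorem 2.* Start from $0$, whose error is at most $\varepsilon_0=LR^2/2$. Given a point of the ball with error at most $\varepsilon_i$, apply (3) with $r_0^2=2\varepsilon_i/\mu$. While $\varepsilon_i\ge\varepsilon\ge8L\delta^2$, a run of $\lceil C(\sqrt\kappa+\kappa L\delta^2/\varepsilon_i)\rceil$ steps halves the bound. Summing over the runs gives the first claim.

For the second claim, normalize as in Proposition 1 and put $\alpha=\max\{16\mu,\ell/\sqrt N\}$. The range of $\varepsilon$ implies $Q^2\ge\kappa$ and $LR^2/(Q^2\varepsilon)\le1$.

If $\alpha>1/N$, then $N>\min\{1/(16\mu),\ell^{-2}\}\ge c\kappa$, which suffices. Otherwise $N\le\kappa$, and Proposition 1(i) gives $\varepsilon\ge\ell^2/(8\alpha N)$. Thus either $N\ge\ell^2/(128\mu\varepsilon)$ or $N\ge\ell^2/(64\varepsilon^2)$. Since $\varepsilon\le\mu R^2$ and $T\ge N/2$, both imply the claim. ∎

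*Proof of Corollary 1.* The union of the first $T$ formats has at most $TQ_T^n\le(2Q_T)^n$ points. This gives the lower bound.

For the upper bound, run (1) afresh during steps $2^i,\dots,2^{i+1}-1$ with resolution $Q_{2^i}$. Report the output of the last completed run. That run has more than $T/4$ steps, so Theorem 1 gives the rate. ∎

*Proof of Corollary 2.* Put $Q=K/\sqrt\epsilon$. We may assume $T\le1/\epsilon$. All queries lie in a fixed set of at most $TQ^n\le(2Q)^n$ points. Theorem 1 gives $\epsilon\ge c/(Q\sqrt T)$, which is the lower bound.

For the upper bound, use the grid $(2\delta/\sqrt n)\mathbf Z^n$ with $\delta=R\sqrt\epsilon$. Start at $w_0=0$, and let $w_{t+1}$ be the unbiased stochastic rounding of $\Pi(w_t-\nabla f(w_t)/L)$. The rounding has variance at most $\delta^2$. Smooth convex functions satisfy

$$
\langle\nabla f(w),w-w^*\rangle\ge f(w)-f(w^*)+\|\nabla f(w)\|^2/(2L).
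$$

Therefore

$$
\mathbb E\|w_{t+1}-w^*\|^2\le\mathbb E\|w_t-w^*\|^2-\tfrac2L\,\mathbb E[f(w_t)-f(w^*)]+\delta^2.
$$

Stopping at a uniformly random $t<T=\lceil1/\epsilon\rceil$ gives error at most $LR^2/(2T)+L\delta^2/2\le\epsilon LR^2$. The cells of the reachable grid points lie in the ball of radius $R+3\delta$. By the volume bound of Section 2, there are at most $(10/\sqrt\epsilon)^n$ of them. One more bit records whether the method has stopped. ∎

### A.3 Auxiliary Lemmas for the Lower Bound

We work under the hypotheses of Proposition 1(i).

#### A.3.1 Parameters

For $j\ge0$, put

$$
\eta_j=2^{-j-3},\qquad\rho_0=\frac1{100Q},\qquad\rho_{j+1}=\frac{\rho_j}{\eta_j},\qquad g_j=\frac{\eta_j\rho_j}4,\qquad A_j=\eta_jg_j^2 .
$$

Then $\sum_j\eta_j=1/4$ and $\rho_j=2^{j(j+5)/2}\rho_0$. Let $J$ be the least index with $\rho_J\ge1$. We call $j=0,\dots,J-1$ the *levels*. Since $\eta_j^4\rho_j=2^{j(j-3)/2-12}\rho_0\ge256\,\ell$, we have

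$$
\ell\le\frac{\eta_jg_j}{100},\qquad\ell^2\le\ell g_j\le\frac{A_j}{100},\qquad2\ell\rho_{j+1}\le\frac{A_j}8.\tag{5}
$$

Put $\eta=\eta_{J-1}$, $\ m=\lceil4\eta^{-2}\ln(4Q)\rceil$, $\ m'=mJ+1$, and

$$
k_0=\lceil800\,m'\ell^{-2}\ln(4m'PN^2)\rceil,\qquad k=Nk_0,\qquad d=n-k.
$$

We have $J=O(\sqrt{\log 2Q})$, so $\eta^{-1}$ and $m'$ grow more slowly than any power of $Q$. The range of $\alpha$ implies $N\le\ell^{-2}$. For large $C_0$, the hypothesis on $n$ therefore gives

$$
d\ge8\eta^{-2}k\ln(30/\ell).\tag{6}
$$

Write weights as $w=(y,z)\in\mathbf R^k\times\mathbf R^d$, and let $Z$ be the set of $z$-components of points of $\mathcal C$. By (6), $|Z|\le Q^{k+d}\le(2Q)^d$.

Let $\xi\sim N(0,I_d/d)$. We use two standard bounds. For $\zeta>0$, each of the events $\|\xi\|>1+\zeta$ and $\|\xi\|<1-\zeta$ has probability at most $e^{-\zeta^2d/2}$. A matrix with $k\le d$ independent columns distributed as $\xi$ has operator norm above $3$ with probability at most $e^{-d/2}$ (Davidson and Szarek, 2001).

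#### A.3.2 Geometry of a Format

A format may contain dense clusters at many scales. The first lemma sorts them into levels, each of which is sparse when viewed from the next scale.

**Lemma 1.** *There are compact, possibly empty sets $K_0,\dots,K_{J-1}$ covering $Z$ with the following properties. Put $D_j=\operatorname{dist}(\cdot,K_j)$ and $\tau_j=\rho_{j+1}-3\rho_j$. For every $x\in\mathbf R^d$ and every $r\ge\tau_j$,*

$$
\Pr[D_j(x+\xi)\le4g_j]\le e^{-d},\qquad\Pr[D_j(x+r\xi)\le4g_j]\le3e^{-\eta_j^2d/2}.
$$

*Proof.* Put $Z_0=Z$ and $\Lambda_j=(e^{-7\eta_j}/\eta_j)^d$. Given $Z_j$, repeat the following operation as long as possible. If a closed ball of radius $\rho_{j+1}-\rho_j$ contains more than $\Lambda_j$ remaining points of $Z_j$, discard those points and put the center of the ball in $Z_{j+1}$. Let $S_j$ be the set of surviving points, and let $K_j$ be its closed $\rho_j$-neighborhood.

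We have $|Z_{j+1}|\le|Z_j|/\Lambda_j$. Hence, for all $j$,

$$
|Z_j|\rho_j^d\le(2Q\rho_0e^{7/4})^d\le0.12^d.
$$

In particular, $Z_J$ is empty. By induction, each point of $Z$ lies in some $K_i$ with $i<j$, or within $\rho_j$ of $Z_j$. So the sets $K_j$ cover $Z$.

The set $\{D_j\le4g_j\}$ is the union of the balls of radius $\sigma=(1+\eta_j)\rho_j$ around $S_j$. Let $\omega_d$ be the volume of the unit ball. The density of $\xi$ at a point $p$ is at most $\omega_d^{-1}e^{d(1-\|p\|^2)/2}$. The first probability is therefore at most

$$
|S_j|\sigma^de^{d/2}\le(0.12\cdot\tfrac98\sqrt e)^d\le e^{-d}.
$$

For the second bound it suffices to take $r=\tau_j$, since we can condition on an independent Gaussian summand. Outside an event of probability $2e^{-\eta_j^2d/2}$, we have $|\|\xi\|-1|\le\eta_j$. Then $x+\tau_j\xi$ can meet only the balls whose centers lie within

$$
(1+\eta_j)\tau_j+\sigma=(1+\eta_j)(1-2\eta_j)\rho_{j+1}\le\rho_{j+1}-\rho_j
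$$

of $x$. There are at most $\Lambda_j$ of them. Each contributes probability at most $e^{\eta_jd}(\sigma/\tau_j)^d$, and

$$
\frac\sigma{\tau_j}=\frac{\eta_j(1+\eta_j)}{1-3\eta_j}\le\eta_je^{5\eta_j}.
$$

Their total contribution is at most $e^{-\eta_jd}\le e^{-\eta_j^2d/2}$. ∎

The valley will be the graph $z=a+My$. The next lemma says that the valley avoids the format, and that the displacement from it determines $y$ up to a low-dimensional ambiguity. The union bound over independent tuples follows the list-decoding argument of Zyablov and Pinsker (1981).

**Lemma 2.** *There are $a\in\mathbf R^d$ and $M\in\mathbf R^{d\times k}$, with $\|a\|\le2$ and $\|M\|\le3$, and subspaces $V(z)\subset\mathbf R^k$ of dimension at most $mJ$, such that for every level $j$, every $z\in Z$ and every $\|v\|\le10$:*

*(a) $D_j(a+Mv)>2g_j$;*

*(b) if $D_j(z+Mv)\le2g_j$, then $\operatorname{dist}(v,V(z))\le\rho_{j+1}$.*

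*Proof.* Let $a$ and the columns of $M$ be independent copies of $\xi$. Let $\mathcal N$ be an $\ell$-net of the ball of radius $10$ in $\mathbf R^k$, with $|\mathcal N|\le(30/\ell)^k$. By (6), $3|\mathcal N|\le e^{\eta^2d/4}$. We exclude three events.

First, the norm bounds fail with probability at most $2e^{-d/2}$.

Second, $D_j(a+Mv)\le4g_j$ for some level $j$ and some $v\in\mathcal N$ with probability at most $J|\mathcal N|e^{-d}$, by Lemma 1.

Third, call a sequence in $\mathcal N$ *$j$-free* if each term has distance at least $\tau_j$ from the linear span of the earlier terms. Fix $j$, $z$ and a $j$-free sequence $v_1,\dots,v_m$. Conditionally on $Mv_1,\dots,Mv_{i-1}$, the vector $z+Mv_i$ has the law of $x+r\xi$ for some $x$ and some $r\ge\tau_j$. By Lemma 1, the inequalities $D_j(z+Mv_i)\le4g_j$ all hold with probability at most $(3e^{-\eta^2d/2})^m$. The probability that this happens for some $j$, some $z$ and some sequence is at most

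$$
J(2Q)^de^{-m\eta^2d/4}\le J2^{-d}.
$$

Since $d\ge\max\{J,512\}$, the three probabilities sum to less than one. Fix an outcome outside all three events.

Moving $v$ to the nearest net point moves $Mv$ by at most $3\ell\le2g_j$. This proves (a).

For (b), take a maximal $j$-free sequence in $\{v\in\mathcal N:D_j(z+Mv)\le4g_j\}$. It has fewer than $m$ terms. Every $v$ as in (b) lies within $\tau_j+\ell\le\rho_{j+1}$ of its span. Let $V(z)$ be the sum of these spans over all levels. ∎

#### A.3.3 Two Smoothing Operations

For a $\lambda$-Lipschitz function $\varphi$, define its Moreau envelope

$$
\widehat\varphi(x)=\min_{x'}\{\varphi(x')+9\|x-x'\|^2\}.
$$

Every minimizer lies within $\lambda/9$ of $x$. The envelope is $\lambda$-Lipschitz and satisfies $\varphi-\lambda^2/36\le\widehat\varphi\le\varphi$. Keeping the minimizer fixed shows that $\widehat\varphi(x+v)-\widehat\varphi(x)$ is at most a linear function of $v$ plus $9\|v\|^2$. We also need a form of locality.

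**(E)** Let $\varphi$ and $\psi$ be $\lambda$-Lipschitz, and suppose that $\max\{\varphi,\nu\}=\max\{\psi,\nu\}$ within distance $\lambda/9$ of $x$. Then $\widehat\varphi(x)$ and $\widehat\psi(x)$ are equal, or both are at most $\nu+\lambda^2/9$.

Indeed, if either function exceeds $\nu+\lambda^2/9$ at $x$, then it exceeds $\nu$ on the whole ball, and the two functions coincide there.

The second operation is a maximum smoothed as in Nesterov (2005), with a different width at each level. Let $I=\{0,\dots,J-1,\infty\}$ and $A_\infty=2$. For a vector $b$ indexed by $\{*\}\cup I$, put

$$
G(b)=\max_p\Big\{\langle p,b\rangle-\tfrac14\sum_{j\in I}A_jp_j^2\Big\},
$$

where $p$ ranges over the probability vectors on $\{*\}\cup I$. It has three properties.

**(G1)** $b_*\le G(b)\le\max_ib_i$.

**(G2)** Let $j\in I$ and let $p$ be any maximizer. If $b_j<b_*$, then $p_j=0$. If $b_i<b_j-A_j/2$ for an index $i\in\{*\}\cup I$, then $p_i=0$.

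**(G3)** If $p$ is a maximizer at $b$, then

$$
G(b+h)\le G(b)+\langle p,h\rangle+\sum_{j\in I}\frac{(h_j-h_*)^2}{A_j}.
$$

Property (G1) is immediate. For (G2), move mass from $j$ to $*$, or from $i$ to $j$. For (G3), the maximand at $b$, evaluated at any $q$, is at most $G(b)-\frac14\sum_jA_j(q_j-p_j)^2$. Add

$$
\langle q,h\rangle=\langle p,h\rangle+\sum_{j\in I}(q_j-p_j)(h_j-h_*)
$$

and maximize over each $q_j-p_j$ separately.

#### A.3.4 The Hard Objective

Let $u=(u_1,\dots,u_N)$ be vectors of norm at most one in $\mathbf R^k$. For a level $j$, let $i_j(y')$ be the least $i$ with $\langle u_i,y'\rangle\ge-2\rho_{j+1}$, or $N$ if there is none. For $x=(y,s)\in\mathbf R^k\times\mathbf R^d$, define

$$
\varphi_*(x)=\ell\max_{i\le N}\langle u_i,y\rangle,
$$

$$
\varphi_j(x)=\sup_{\|y'\|\le5}\Big\{\ell\langle u_{i_j(y')},y\rangle+A_j-\eta_j\min\{D_j(s+a+My')^2,\,2g_j^2\}\Big\}.\tag{7}
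$$

We call the last two summands in (7) the *bonus*. It lies in $[-A_j,A_j]$. The function $\varphi_*$ is $\ell$-Lipschitz. By (5), $\varphi_j$ is $3\eta_jg_j$-Lipschitz.

Let $B(x)$ be the vector with components

$$
B_*=\widehat\varphi_*,\qquad B_j=\widehat\varphi_j\quad(0\le j<J),\qquad B_\infty=\sqrt{1+\|y\|^2}-3 .
$$

The objective is $f_u$, where

$$
F_u(y,s)=G(B(y,s))+\|s\|^2+\tfrac\alpha2\|y\|^2,\qquad f_u(y,z)=F_u(y,\,z-a-My).
$$

**Lemma 3.** *The function $f_u$ is $\alpha/16$-strongly convex, and its gradient is $512$-Lipschitz.*

*Proof.* For a nonempty set $K$, the function $\|s\|^2-\operatorname{dist}(s,K)^2$ is a supremum of affine functions. Since $\eta_j\le1/8$, it follows that $\varphi_j+\frac18\|s\|^2$ is convex.

The quadratic form $9\|x-x'\|^2+\frac12\|s\|^2-\frac18\|s'\|^2$ is nonnegative, hence jointly convex in $(x,x')$. Add $\varphi_j(x')+\frac18\|s'\|^2$ and minimize over $x'$. This shows that $B_j+\frac12\|s\|^2$ is convex.

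The functions $B_*$ and $B_\infty$ are convex. So $G(B)+\frac12\|s\|^2$ is a maximum of convex functions, and $F_u$ is $\alpha$-strongly convex.

Apply (G3) with $h=B(x+v)-B(x)$. The term $\langle p,h\rangle$ is at most a linear function of $v$ plus $9\|v\|^2$. For a level $j$ we have $|h_j-h_*|\le4\eta_jg_j\|v\|$, so the levels contribute at most $16\sum_j\eta_j\|v\|^2\le4\|v\|^2$. The index $\infty$ contributes at most $\|v\|^2$.

Thus $F_u(x+v)-F_u(x)$ is at most a linear function of $v$ plus $16\|v\|^2$. A convex function with such a bound at every point is differentiable with a $32$-Lipschitz gradient. Finally, the map $(y,z)\mapsto(y,z-My)$ and its inverse have norm at most $4$. ∎

Put $\Gamma=\ell^2/(2\alpha N)$.

**Lemma 4.** *Let the $u_i$ be orthonormal. Then $\min f_u\le-\Gamma$, and the minimizer has norm at most $11$. Moreover, $f_u(y,z)\ge-\Gamma/2$ whenever $|\langle u_N,y\rangle|\le\ell\|y\|/20$.*

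*Proof.* Put $r=\ell/(\alpha\sqrt N)\le1$, so that $\Gamma=\alpha r^2/2$. Since $\alpha N\le1$, we have $\ell^2/36\le\Gamma/18$. In particular,

$$
\ell\max_i\langle u_i,y\rangle-\Gamma/3\le B_*\le\ell\max_i\langle u_i,y\rangle.\tag{8}
$$

Consider $s=0$ and $y=-rN^{-1/2}\sum_iu_i$. There $\ell\langle u_i,y\rangle=-2\Gamma$ for all $i$. Every bonus is negative by Lemma 2(a), and $B_\infty<-1\le-2\Gamma$. By (G1), $F_u\le-2\Gamma+\Gamma=-\Gamma$ at this point.

We always have $\max_i\langle u_i,y\rangle\ge-\|y\|/\sqrt N$. By (G1) and (8),

$$
F_u(y,s)\ge\tfrac\alpha2(\|y\|-r)^2+\|s\|^2-\tfrac43\Gamma .
$$

The minimizer therefore has $\|y\|\le2$ and $\|s\|\le1$. Hence $\|(y,s+a+My)\|\le11$.

For the last claim, (G1), (8) and $\ell^2N\le1$ give

$$
f_u(y,z)\ge-\frac\Gamma3-\frac{\ell^2\|y\|}{20}+\frac\alpha2\|y\|^2\ge-\frac\Gamma3-\frac{\ell^4}{800\alpha}\ge-\frac\Gamma2.\qquad∎
$$

Write $u^{(t)}=(u_1,\dots,u_t,0,\dots,0)$. The last lemma shows that quantized queries reveal the vectors one at a time.

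**Lemma 5.** *Let $w_0=(y_0,z_0)$ with $z_0\in Z$, let $1\le t\le T$, and put $W=V(z_0)+\mathbf Ry_0$. Suppose that*

$$
|\langle u_i,v\rangle|\le\tfrac\ell{20}\|v\|\qquad\text{for all }v\in W\text{ and all }i\ge t.\tag{9}
$$

*Then $f_u=f_{u^{(t)}}$ in a neighborhood of $w_0$.*

*Proof.* Suppose first that $\|y_0\|>5$. Near $w_0$ we have $B_\infty-1\ge\|y\|-4>\ell\|y\|+\frac12$. The last quantity bounds every other component of $B$. By (G2), $G(B)=B_\infty-\frac12$, which does not depend on $u$.

Now let $\|y_0\|\le5$. Put $s_0=z_0-a-My_0$ and $x_0=(y_0,s_0)$. We compare the two instances $u$ and $u^{(t)}$ at a point $x$ with $\|x-x_0\|\le\ell/4$. In both instances, $|\langle u_i,y_0\rangle|\le\ell/4$ for $i\ge t$.

*Step 1: only the first $t$ pieces are raised.* Suppose that $\|y'\|\le5$ and $D_j(s_0+a+My')\le2g_j$. Since $s_0+a+My'=z_0+M(y'-y_0)$, Lemma 2(b) gives $\operatorname{dist}(y',W)\le\rho_{j+1}$. By (9),

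$$
|\langle u_t,y'\rangle|\le\ell/4+\rho_{j+1}\le2\rho_{j+1}.
$$

Hence $i_j(y')\le t$.

*Step 2: the component $B_*$.* Within $\ell/2$ of $x_0$, we have $|\ell\langle u_i,y\rangle|\le\frac34\ell^2$ for $i\ge t$, in both instances. Apply (E) with $\nu=\ell^2$. The two values of $B_*(x)$ are equal, or both are at most $2\ell^2$. The piece $i=t$ shows that both are at least $-\ell^2$.

*Step 3: the components $B_j$.* Since $t<N$, whether $i_j(y')\le t$ depends only on $u_1,\dots,u_t$. The terms of (7) with $i_j(y')\le t$ are therefore identical in the two instances.

Consider any other term, at a point within $g_j/2$ of $x_0$. By Step 1 its value of $D_j$ exceeds $\frac32g_j$, so its bonus is $-A_j$. By (5), the term is at most

$$
\ell(\ell/4+g_j/2)-A_j\le-0.99A_j .
$$

Apply (E) with $\lambda=3\eta_jg_j$, noting that $\lambda/9+\ell/4\le g_j/2$ and $\lambda^2/9\le A_j/8$. The two values of $B_j(x)$ are equal, or both are at most $-A_j/2<-\ell^2$.

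*Step 4: some component is raised.* By Lemma 1, $z_0\in K_j$ for some level $j$. Take $y'=y_0$ in (7). At $x_0$ its bonus is $A_j$, and $i_j(y_0)\le t<N$ by Step 1. In both instances, therefore,

$$
\varphi_j(x_0)\ge A_j-2\ell\rho_{j+1}\ge\tfrac78A_j .
$$

Using (5) again,

$$
B_j(x)\ge\tfrac78A_j-\tfrac34\eta_jg_j\ell-\tfrac14\eta_j^2g_j^2>\tfrac34A_j>\tfrac12A_j+2\ell^2 .
$$

*Step 5: comparison.* Suppose that the two vectors $B(x)$ differ at a level $j$. By Steps 2 and 3, $B_j(x)<B_*(x)$ in both instances, so (G2) gives $p_j=0$ in both. If they differ at $*$, then Steps 2 and 4 and (G2) give $p_*=0$ in both. They never differ at $\infty$.

Both values of $G$ thus equal the maximum over the probability vectors supported on the indices where the two vectors agree. Hence they are equal. ∎

### A.4 Proof of Proposition 1

**Part (i).** Split $\mathbf R^k$ into $N$ blocks of $k_0$ coordinates. Let $u_i$ vanish outside block $i$ and have independent uniform entries $\pm k_0^{-1/2}$ inside it. The $u_i$ are independent and orthonormal. By Lemmas 3 and 4, $f_u$ belongs to the required class.

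Fix a subspace $W$ of dimension at most $m'$, and apply Hoeffding's inequality to each vector of an orthonormal basis of $W$. The projection of $u_i$ onto $W$ has norm above $\ell/20$ with probability at most

$$
2m'\exp\Big(-\frac{k_0\ell^2}{800m'}\Big)\le\frac1{2PN^2}.\tag{10}
$$

Fix the seed of the method. Consider an auxiliary run in which the queries of step $t$ are answered according to $f_{u^{(t)}}$. If the method is undefined on some sequence of answers, extend it arbitrarily. In this run, the queries of step $t$ depend only on $u_1,\dots,u_{t-1}$. The output $(\hat y,\hat z)$ is independent of $u_N$.

Apply (10) to each query of step $t$ and each $i\ge t$, and also to $u_N$ with $W=\mathbf R\hat y$. This makes at most $PN^2$ events. With probability at least $1/2$, every query of the auxiliary run satisfies (9), and $|\langle u_N,\hat y\rangle|\le\ell\|\hat y\|/20$.

On this event, Lemma 5 and induction on $t$ show that the auxiliary run coincides with the true run on $f_u$. By Lemma 4, the value at its output exceeds the minimum by at least $\Gamma/2$. Averaging over the seed and over $u$, some $u$ gives error at least $\Gamma/4=\ell^2/(8\alpha N)$.

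**Part (ii).** Use the same construction with no levels, so that $I=\{\infty\}$. Take $a=0$, $M=0$, $V(z)=\{0\}$, $m'=1$, and

$$
\ell=\frac{N^{-3/2}}{16},\qquad\alpha=\frac\ell{\sqrt N},\qquad\varphi_*(x)=\ell\max_i\big(\langle u_i,y\rangle-2i\ell\big).
$$

Here $k=O(N^4\log(2PN))$, so $k<n$ for large $C_0$.

Lemma 3 is unchanged. The offsets are at most $2N\ell^2=\Gamma/4$, so (8) and Lemma 4 still hold.

The conclusion of Lemma 5 now holds for every $w_0$ satisfying (9). The case $\|y_0\|>5$ is as before. Otherwise, within $\ell/2$ of $x_0$ we have $|\langle u_i,y\rangle|<\ell$ for $i\ge t$. There, piece $t$ exceeds every later piece in both instances, so $B_*$ is the same in both near $x_0$.

The argument of part (i) gives error at least $\Gamma/4=1/(128N^2)$. ∎
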